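# ON THE COST OF MANY CONSTRAINTS IN NONDIFFERENTIABLE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper constructs a randomized phase I - phase II method for problems with an $L$-Lipschitz cost and $m$ $L$-Lipschitz inequality constraints. From a feasible start with cost gap at most $\Delta$, it finds a feasible $(\delta,\varepsilon)$-Fritz John point, in the sense of Goldstein, using an expected
$$O\big((m+L^2/\varepsilon^2)\,\Delta/(\delta\varepsilon)\big)$$
evaluations of individual functions and gradients, provided that $\varepsilon\le L$ and $L\delta\ln(2L/\varepsilon)\le\Delta$. The best earlier bound known to us has the product of $m$ and $L^2/\varepsilon^2$ in place of their sum. When $\varepsilon\le L/10$, $\Delta\ge2400\,\delta\varepsilon$ and the dimension is at least logarithmic in $m\Delta/(\delta\varepsilon)$, every randomized method needs $\Omega(m\Delta/(\delta\varepsilon))$ evaluations. Under these conditions the upper bound is therefore optimal for $m\ge L^2/\varepsilon^2$. A variant extends the convergence theorem of Polak, Mayne and Wardi, with probability one, to locally Lipschitz functions.

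## Introduction

The theory of descent methods for locally Lipschitz problems has developed in two stages. The first established convergence. Goldstein [G1] replaced the gradient by the convex hull of the generalized gradients in a ball. Polak, Mayne and Wardi [P1, Theorem 4.1] used such sets in an implementable phase I - phase II method for semi-smooth problems. Under a constraint qualification, its accumulation points are feasible and satisfy the Fritz John condition. Sampling methods for constrained problems came later [C3].

The second stage, begun in [Z1] and extended to arbitrary Lipschitz functions in [D1], counts evaluations. Let $L$ be the Lipschitz constant, $\Delta$ the initial cost gap, $\delta$ the radius of the ball and $\varepsilon$ the tolerance on the gradient. Without constraints, $O(L^2\Delta/(\delta\varepsilon^3))$ evaluations suffice. Kornowski [K2] showed that zero-respecting methods cannot do better in a range of the parameters. Randomization is essential, since deterministic methods need a number of evaluations exponential in the dimension [K3, D2]. The same rate in $\delta$ and $\varepsilon$, up to logarithms, holds over a known convex set [B1].

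For $m$ Lipschitz inequality constraints, the closest result is that of Grimmer and Jia [G2]. From a feasible start, they reach an approximate Fritz John point in $O(L^2\Delta/(\delta\varepsilon^3))$ steps, up to a logarithm. Like the method of [P1], theirs computes the largest constraint at every trial point. It therefore uses on the order of $mL^2\Delta/(\delta\varepsilon^3)$ constraint values. This is costly when $m$ is large, as it is for a discretized semi-infinite constraint.

In this paper we show that $m$ and $L^2/\varepsilon^2$ need only be added. For $\varepsilon\le L$, put
$$\mathcal N\triangleq\frac{\Delta}{\delta\varepsilon}+\frac L\varepsilon\ln\frac{2L}{\varepsilon}.$$
Given $L$, our method meets the stationarity criterion of [G2] with an expected $O((m+L^2/\varepsilon^2)\mathcal N)$ function values and $O(L^2\mathcal N/\varepsilon^2)$ gradients (Theorem 3.1). When the first term of $\mathcal N$ dominates, this saves a factor of order $\min\{m,L^2/\varepsilon^2\}$. The bound contains neither the dimension nor a logarithm of $m$. Theorem 4.1 shows that the term $m\Delta/(\delta\varepsilon)$ is necessary for all randomized methods, for small tolerances and in logarithmic dimension. Theorem 3.2 gives almost sure convergence for locally Lipschitz functions. Our criterion uses the generalized gradients of the individual nearly active constraints, as do [G2, Definition 1] and [P1, (3.4)].

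Several ingredients are borrowed. Taking many short steps in directions chosen by online gradient descent is due to Cutkosky, Mehta and Orabona [C4]. Sampling one term of a smoothed maximum, using values computed at a nearby point, was developed for convex problems in [C1, A2], with exponential weights. The logarithmic potential and the outer iteration come from methods of centers [H1, P2]. Working with slacks known only to within a constant factor goes back to Karmarkar [K1].

The new element is a schedule for evaluating the constraints. A constraint must be reevaluated at a rate inversely proportional to its slack. For the logarithmic potential, these rates are proportional to the multipliers, up to an additive constant. Keeping the multipliers normalized therefore bounds the total work.

## 1. Preliminary Results

We consider the problem
$$\min\{f(x)\mid g^j(x)\le0,\ j=1,\dots,m\},\tag{1.1}$$
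where $m\ge1$ and $f,g^j:\mathbb R^n\to\mathbb R$ are locally Lipschitz. We write $\psi\triangleq\max_jg^j$ and $C\triangleq\{x\mid\psi(x)\le0\}$. The norm is Euclidean, and $B(x,\delta)$ is the closed ball.

**Definition 1.1** [C2, G1]: The generalized gradient $\partial\phi(x)$ of a locally Lipschitz function $\phi$ is the convex hull of all limits of gradients $\nabla\phi(x_i)$ with $x_i\to x$. For $\delta>0$,
$$\partial_\delta\phi(x)\triangleq\operatorname{co}\bigcup_{y\in B(x,\delta)}\partial\phi(y).$$

**Fact 1.1** [C2]: A locally Lipschitz $\phi$ is differentiable almost everywhere, and $\nabla\phi(x)\in\partial\phi(x)$ wherever the gradient exists. The map $\partial\phi$ is upper semicontinuous and has compact convex values. ¤

**Definition 1.2:** Let $L,\delta,\varepsilon>0$ be given. A point $x\in C$ is a *$(\delta,\varepsilon)$-Fritz John point* if
$$\operatorname{co}\Big(\partial_\delta f(x)\cup\bigcup_{j:\ g^j(x)\ge-L\delta}\partial_\delta g^j(x)\Big)\tag{1.2}$$
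contains a vector of norm at most $\varepsilon$. A point $x\notin C$ is *$(\delta,\varepsilon)$-stationary for the violation* if
$$\operatorname{co}\bigcup_{j:\ g^j(x)\ge\psi(x)-L\delta}\partial_\delta g^j(x)\tag{1.3}$$
contains such a vector. ¤

If the $g^j$ are $L$-Lipschitz, every constraint in (1.2) satisfies $|g^j|\le2L\delta$ on $B(x,\delta)$. Our Fritz John points are then $(\delta,\varepsilon,2L\delta)$-stationary in the terminology of [G2], where the tolerance obtained is $3L\delta$.

An *evaluation* returns the value or the gradient of one of $f,g^1,\dots,g^m$ at one point. We count only evaluations. As in [D1, G2], we make the following assumption throughout.

**Assumption 1.1:** For each function, the gradient routine is a measurable map that agrees with the gradient almost everywhere. ¤

This covers the setting of [P1].

**Proposition 1.1:** If $\phi$ is semi-smooth in the sense of [M1], then every measurable selection $\xi(x)\in\partial\phi(x)$ equals $\nabla\phi(x)$ almost everywhere.

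**Proof:** Let $e$ be a coordinate vector. By semi-smoothness, $s\mapsto\langle\xi(x+se),e\rangle$ has at every $s$ a right limit, equal to the directional derivative $d\phi(x+se;e)$. A real function with right limits everywhere differs from its right limit at only countably many points. Now apply Fubini's theorem and Fact 1.1. ¤

We need two more standard results. Let $\Pi$ denote projection onto $B(0,1)$.

**Fact 1.2** [Z2]: Let $\|G_k\|\le H$ for $k=1,\dots,K$. Set $h_1=0$ and $h_{k+1}=\Pi(h_k-G_k/(H\sqrt K))$. Then
$$\sum_{k=1}^K\langle G_k,h_k\rangle\le-\Big\|\sum_{k=1}^KG_k\Big\|+H\sqrt K.\tag{1.4}$$

Indeed, for $\gamma=1/(H\sqrt K)$ and $\|h\|\le1$ we have
$$2\gamma\langle G_k,h_k-h\rangle\le\|h_k-h\|^2-\|h_{k+1}-h\|^2+\gamma^2H^2.$$
Summing and optimizing over $h$ gives (1.4). ¤

**Fact 1.3** (conditional Borel-Cantelli lemma) [D3]: Let $\{\mathcal F_i\}$ be a filtration and let $A_i\in\mathcal F_{i+1}$. Almost surely, if $\sum_i\Pr(A_i\mid\mathcal F_i)=\infty$, then infinitely many $A_i$ occur. ¤

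## 2. Unconstrained Optimization

We first consider how to reduce
$$F(y)\triangleq\max_{1\le j\le M}\phi^j(y)\tag{2.1}$$
by a prescribed amount $r>0$. Let $0<\varepsilon\le L$ be given, and set
$$\kappa\triangleq\frac\varepsilon L,\quad \mu\triangleq\frac rM,\quad K\triangleq\Big\lceil\frac{900}{\kappa^2}\Big\rceil,\quad q\triangleq\Big\lceil\frac{100M}K\Big\rceil,\quad a\triangleq\frac r{Kq}.\tag{2.2}$$
Note that $a\le\mu/100$.

Define the truncated slacks $\sigma_j(y,t)\triangleq\min\{t-\phi^j(y),\,r\}$. For $t>F(y)$, let
$$U(y,t)\triangleq\sum_j\frac\mu{\sigma_j},\qquad w_j(y,t)\triangleq\frac\mu{\sigma_j}-\frac1M,\tag{2.3}$$
$$P(y,t)\triangleq t+\mu\sum_j\Big(\ln\frac r{\sigma_j}-1+\frac{\sigma_j}r\Big).\tag{2.4}$$
The multipliers $w_j$ are nonnegative and sum to $U-1$. Moreover, $w_j>0$ only if $\phi^j(y)>t-r$.

The $j$th term of (2.4), including the factor $\mu$, is a nonnegative $C^1$ function of $t-\phi^j(y)$ with derivative $-w_j$. Hence, almost everywhere along any Lipschitz path on which $t>F(y)$,
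$$\dot P=(2-U)\,\dot t+\sum_jw_j\,\frac{d}{d\tau}\phi^j(y(\tau)).\tag{2.5}$$

**Definition 2.1:** A pair $(y,t)$ is *centered* if $t>F(y)$ and $3/2\le U(y,t)\le5/2$. ¤

**Lemma 2.1:** (a) If $(y,t)$ is centered, then $\sigma_j\ge2\mu/5$ for all $j$, and
$$F(y)<t\le P(y,t)<F(y)+2r.\tag{2.6}$$
(b) Given the values $\phi^j(y)$, a finite bisection finds a $t$ such that $(y,t)$ is centered.

**Proof:** (a) The bound on $\sigma_j$ follows from $\mu/\sigma_j\le U$. Since $U>1$, some $\sigma_j$ is less than $r$, so $t<F(y)+r$. By concavity of the logarithm,
$$0\le P-t\le\frac rM\sum_j\ln\frac r{\sigma_j}\le r\ln U<r.$$

(b) On $(F(y),F(y)+r]$, the function $U(y,\cdot)$ is continuous and decreases from $+\infty$ to $1$. ¤

A conceptual method would move $y$ while adjusting $t$ to keep $U=2$. By (2.5), it would then be minimizing a function whose gradient is an average of the $\nabla\phi^j$, and this average can be estimated from a single term. However, computing that $t$ requires all $M$ values at every point.

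To obtain an implementable method, we keep a table of old slacks $\hat\sigma_j$, with counters $n_j$ that record how long they remain valid. We change $t$ only when the table guarantees that the first term of (2.5) is nonpositive.

**Procedure 2.1** (one move).

*Data:* a pair $(y,t)$, the table, and a direction $v$ with $\|v\|\le1$.

*Step 1:* For every $j$ with $n_j=0$, evaluate $\phi^j(y)$ and set $\hat\sigma_j=\sigma_j(y,t)$ and $n_j=\lfloor\hat\sigma_j/(40a)\rfloor$.

*Step 2:* Compute $\hat U=\sum_j\mu/\hat\sigma_j$. Set $e=1$ if $\hat U\ge2.2$, set $e=-1$ if $\hat U\le1.8$, and set $e=0$ otherwise.

*Step 3:* Move linearly, in unit time, from $(y,t)$ to $(y+(a/L)v,\ t+ea)$. Decrease every $n_j$ by one. ¤

**Lemma 2.2:** Suppose that $(z,t)$ is centered and that the $\phi^j$ are $L$-Lipschitz on a neighborhood of $B(z,r/L)$. Starting from $(z,t)$ with all $n_j=0$, make $Kq$ moves in arbitrary directions. Then:

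(a) every pair on the path is centered;

(b) throughout each move, $|\sigma_j-\hat\sigma_j|\le\hat\sigma_j/20$ for all $j$, $\hat U\le21/8$, and $(2-U)e\le0$;

(c) at most $211M$ values are evaluated.

**Proof:** The $y$-path has length at most $Kqa/L=r/L$, so the Lipschitz bound applies along it. We prove (a) and (b) by induction on the moves.

Suppose that the path is centered up to the start of the current move. Each table entry was computed at a centered pair. Hence $\hat\sigma_j\ge2\mu/5\ge40a$, and its counter was set to a positive integer. The entry is used for at most $\hat\sigma_j/(40a)$ moves, and one move changes $\sigma_j$ by at most $2a$. Thus $|\sigma_j-\hat\sigma_j|\le\hat\sigma_j/20$ throughout the current move. In particular, all slacks stay positive and
$$\hat U/1.05\le U\le\hat U/0.95.\tag{2.7}$$
At the start of the move, this gives $\hat U\le1.05\cdot\frac52=\frac{21}8$. There are three cases.

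*Case 1:* $e=0$. Then (2.7) gives $1.7<U<2.4$.

*Case 2:* $e=1$. Then (2.7) gives $U>2$. Since $t$ rises at least as fast as any $\phi^j$, no slack decreases. Hence $U$ does not increase, and $U\le5/2$.

*Case 3:* $e=-1$. Then (2.7) gives $U<2$. No slack increases, so $U\ge3/2$.

This proves (a) and (b).

For (c), every evaluation of $\phi^j$ except the last is used for exactly $\lfloor\hat\sigma_j/(40a)\rfloor\ge\hat\sigma_j/(80a)$ moves. Charge $80a/\hat\sigma_j$ to each of these moves. The total charge to one move is at most $80a\hat U/\mu\le210a/\mu$. Over $Kq$ moves this sums to at most $210r/\mu=210M$. The last evaluations add $M$. ¤

Next we choose the directions. All random draws use fresh randomness.

**Procedure 2.2** (one pass).

*Data:* a centered pair $(z,t)$.

*Step 0:* Start the path at $(z,t)$. Set all $n_j=0$, $h_1=0$, $\beta=\kappa/100$ and $k=1$.

*Step 1:* Draw $b_k$ uniformly from $B(0,1)$. Make $q$ moves in the direction $v_k=(1-\beta)h_k+\beta b_k$.

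*Step 2:* Draw a time uniformly from the duration of these $q$ moves. Let $(y_k,t_k)$ be the pair at that time. Using the table in force at that time, draw $j_k$ with probabilities $p_j=\mu/(\hat\sigma_j\hat U)$.

*Step 3:* Evaluate $\phi^{j_k}(y_k)$ and $\xi_k=\nabla\phi^{j_k}(y_k)$, without changing the table. Set
$$\omega_k=\frac{w_{j_k}(y_k,t_k)}{p_{j_k}},\qquad h_{k+1}=\Pi\Big(h_k-\frac{\omega_k\xi_k}{3L\sqrt K}\Big).$$
If $k<K$, increase $k$ by one and go to Step 1.

*Step 4:* Evaluate all the $\phi^j$ at the final pair $(z',t')$ and set $X=P(z,t)-P(z',t')$. Declare the pass *certifying* if
$$S\triangleq\sum_k\omega_k>0\quad\text{and}\quad\Big\|\sum_k\omega_k\xi_k\Big\|\le\varepsilon S.\tag{2.8}$$
¤

**Lemma 2.3:** Under the hypotheses of Lemma 2.2, a pass uses at most $212M+K$ values and $K$ gradients. If $\theta$ is the probability that the pass is certifying, then
$$\mathbb EX\ge\kappa r\,(0.3-3\theta).\tag{2.9}$$

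**Proof:** The counts follow from Lemma 2.2(c). By Lemma 2.2(b),
$$0\le\omega_k\le\hat U\hat\sigma_{j_k}/\sigma_{j_k}\le\frac{21/8}{0.95}<3.$$
Averaging $\omega_k$ over $j_k$ gives $\sum_jw_j=U-1\ge1/2$. Hence $S\le3K$ and $\mathbb ES\ge K/2$.

Given the past and the sampled time, $y_k$ has a density because of $b_k$. Thus, almost surely, all the $\phi^j$ are differentiable at $y_k$, and $\xi_k$ is a true gradient with $\|\xi_k\|\le L$. By Fubini's theorem, for almost every $b_k$ these properties hold at almost every point of the $k$th group of moves.

That group of moves is determined by the past and by $v_k$. Integrate (2.5) over it, and use Lemma 2.2(b) and $qa=r/K$. The change in $P$ over the group is then at most
$$\frac r{LK}\,\mathbb E\big[\omega_k\langle\xi_k,v_k\rangle\ \big|\ \text{past},\,v_k\big].$$

Let $\Gamma=\sum_k\omega_k\xi_k$. Since $\|v_k-h_k\|\le2\beta$, Fact 1.2 with $H=3L$ gives
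$$\mathbb EX\ge\frac r{LK}\big(\mathbb E\|\Gamma\|-3L\sqrt K-6L\beta K\big)\ge\frac rL\Big(\frac{\mathbb E\|\Gamma\|}K-0.16\,\varepsilon\Big).$$
If the pass is not certifying, then $\|\Gamma\|\ge\varepsilon S$. Consequently
$$\mathbb E\|\Gamma\|\ge\varepsilon(\mathbb ES-3K\theta)\ge\varepsilon K(1/2-3\theta),$$
and (2.9) follows. ¤

**Algorithm 2.1** (Implementable).

*Parameters:* $L\ge\varepsilon>0$, $r>0$.

*Data:* $x\in\mathbb R^n$ and functions $\phi^1,\dots,\phi^M$.

*Step 0:* Set $z=x$. Evaluate all $\phi^j(z)$ and find $t$ such that $(z,t)$ is centered.

*Step 1:* Make a pass from $(z,t)$. If it is certifying, stop and return $z$ with the *certificate* $\sum_k(\omega_k/S)\xi_k$.

*Step 2:* If $X\ge\kappa r/10$, replace $(z,t)$ by $(z',t')$.

*Step 3:* If $F(z)\le F(x)-r$, stop and return $z$ as a *descent point*. Else go to Step 1. ¤

**Theorem 2.1:** Suppose that the $\phi^j$ are $L$-Lipschitz on the open ball of radius $31r/\varepsilon$ about $x$. Then the expected number of passes in Algorithm 2.1 is at most $35/\kappa$. Furthermore, with probability one:

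(a) every point $y$ at which an evaluation is made satisfies $\|y-x\|<31r/\varepsilon$ and $F(y)<F(x)+3r$;

(b) a certificate returned with $z$ has norm at most $\varepsilon$, and is a convex combination of gradients $\nabla\phi^j(y)$, taken at such points, for which
$$\|y-z\|\le r/L,\qquad\phi^j(z)>F(z)-3r>F(x)-4r.\tag{2.10}$$

**Proof:** We first check by induction that Lemma 2.2 applies to every pass. Suppose that a pass starts from $(z,t)$ after $A$ replacements in Step 2. This pair is centered, by Step 0 or by Lemma 2.2 for the earlier passes. Since the algorithm has not stopped, (2.6) gives
$$F(x)-r<F(z)<t\le P(z,t)<F(x)+2r-A\kappa r/10.\tag{2.11}$$
Hence $A<30/\kappa$ and $\|z-x\|\le Ar/L<30r/\varepsilon$. The ball $B(z,r/L)$ therefore lies in the open ball of the hypothesis, as required.

During the pass, the level $t$ changes by at most $Kqa=r$ and stays above $F$. With (2.11), this proves (a).

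If $\omega_k>0$, then $\phi^{j_k}(y_k)>t_k-r\ge t-2r$. Since $\|y_k-z\|\le r/L$, we get $\phi^{j_k}(z)>t-3r$. With (2.11), this proves (b).

It remains to bound the number $\nu$ of passes. For the $l$th pass, let $Y_l=X$ if $X\ge\kappa r/10$, and $Y_l=0$ otherwise. Then $Y_l\ge X-\kappa r/10$, so Lemma 2.3 gives
$$\mathbb E[Y_l\mid\text{past}]\ge\kappa r\,(1/5-3\theta_l),$$
where $\theta_l$ is the conditional probability that this pass is certifying.

The initial value of $P$ is less than $F(x)+2r$. On every pass, $P\ge t-r>F(x)-2r$. The $Y_l$ telescope, including that of a final certifying pass, so their partial sums are at most $4r$. At most one pass is certifying. Hence, for every integer $l_0$,
$$\frac{\kappa r}5\,\mathbb E\min\{\nu,l_0\}\le4r+3\kappa r\le7r.$$
Letting $l_0\to\infty$ gives $\mathbb E\nu\le35/\kappa$. ¤

## 3. Constrained Optimization: Implementable Algorithms

We return to (1.1). At an infeasible point we apply Algorithm 2.1 to the constraints. At a feasible point we add a shifted copy of the cost.

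Since $F$ may rise by up to $3r$ within Algorithm 2.1, we tie $r$ to the available slack. When there is almost no slack, we take $r$ so small that the whole computation stays within $\delta$ of the current iterate.

**Algorithm 3.1** (Implementable).

*Parameters:* $L\ge\varepsilon>0$, $\delta>0$, $R=L\delta/8$, $r_0=\varepsilon\delta/50$.

*Data:* $x_0\in\mathbb R^n$.

*Step 0:* Set $i=0$.

*Step 1:* If $\psi(x_i)>0$, apply Algorithm 2.1 from $x_i$ to $g^1,\dots,g^m$, with $r=R$, and go to Step 3.

*Step 2:* Set $s_i=\min\{-\psi(x_i),3R\}$ and $r=\max\{s_i/3,r_0\}$. Apply Algorithm 2.1 from $x_i$ to
$$f-f(x_i)-s_i,\quad g^1,\ \dots,\ g^m.$$

*Step 3:* If a descent point $z$ is returned, set $x_{i+1}=z$, increase $i$ by one and go to Step 1.

*Step 4:* A point $z$ has been returned with a certificate. If $x_i\in C$ and $s_i<3r_0$, output $x_i$. Else output $z$. Stop. ¤

**Theorem 3.1:** Suppose that $f,g^1,\dots,g^m$ are $L$-Lipschitz on $\mathbb R^n$. Let $\Delta<\infty$ satisfy
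$$\Delta\ge\begin{cases}f(x_0)-\inf_Cf&\text{if }x_0\in C,\\ \psi(x_0)+(\sup_Cf-\inf_Cf)&\text{if }x_0\notin C,\end{cases}$$
where the term in parentheses is zero if $C$ is empty. Let
$$\mathcal N=\frac\Delta{\delta\varepsilon}+\frac L\varepsilon\ln\frac{2L}\varepsilon.$$

(a) With probability one, Algorithm 3.1 stops, and its output is either a $(\delta,\varepsilon)$-Fritz John point or $(\delta,\varepsilon)$-stationary for the violation. If $x_0\in C$, the first alternative holds.

(b) The expected numbers of function values and of gradients are, respectively,
$$O\Big(\big(m+\tfrac{L^2}{\varepsilon^2}\big)\mathcal N\Big)\qquad\text{and}\qquad O\Big(\tfrac{L^2}{\varepsilon^2}\,\mathcal N\Big),\tag{3.1}$$
with absolute constants.

(c) Once an iterate is feasible, all later iterates are feasible and have decreasing cost. After at most three iterations from feasible points, all evaluations are made at feasible points.

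**Proof:** We first consider iterations that return a descent point. If $x_i\notin C$, then $\psi(x_{i+1})\le\psi(x_i)-R$. If $x_i\in C$, the maximum $F$ of the functions in Step 2 satisfies $F(x_i)=-s_i$. Hence
$$f(x_{i+1})\le f(x_i)-r,\qquad\psi(x_{i+1})\le-s_i-r,\qquad s_{i+1}\ge\min\{s_i+r,3R\}.\tag{3.2}$$
Since $r_0\le r\le R$, we have $s_i\ge3r_0$ after at most three such iterations. From then on $r=s_i/3$, and Theorem 2.1(a) gives $F<0$ at every evaluated point. This proves (c).

Next we count the iterations, in three groups.

(i) At most $\max\{\psi(x_0),0\}/R+1$ iterations start at infeasible points.

(ii) After the first iteration from a feasible point, $s_i\ge r_0$. By (3.2), $s_i$ then grows by a factor of at least $4/3$ until it reaches $3R$. Since $3R/r_0<19/\kappa$, at most $2+\log_{4/3}(19/\kappa)$ iterations have $s_i<3R$.

(iii) Each iteration with $s_i=3R$, except possibly the last, lowers the cost by at least $R$.

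The total number of iterations is therefore at most
$$\frac{8\Delta}{L\delta}+4+\log_{4/3}\frac{19}\kappa=O(\kappa\mathcal N).$$
By Theorem 2.1, each iteration makes at most $35/\kappa$ passes in conditional expectation. The expected total number of passes is thus $O(\mathcal N)$. Lemma 2.3, with $M\le m+1$, now gives (b) and almost sure termination.

Finally we examine the certificate.

*Case 1:* $x_i\notin C$. By (2.10), all gradients in the certificate are taken in $B(z,\delta)$. Every constraint that occurs satisfies both $g^j(z)>\psi(z)-3R$ and $g^j(z)>-4R$. The certificate therefore belongs to the set (1.3) at $z$ if $z\notin C$, and to the set (1.2) at $z$ if $z\in C$.

*Case 2:* $x_i\in C$ and $s_i\ge3r_0$. As shown above, $z\in C$. By (2.10), all gradients are taken in $B(z,\delta)$, and every constraint that occurs satisfies
$$g^j(z)>-s_i-4r=-7r\ge-L\delta.$$
Thus $z$ is a $(\delta,\varepsilon)$-Fritz John point.

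*Case 3:* $x_i\in C$ and $s_i<3r_0$. Here $r=r_0$. By Theorem 2.1(a), $z$ and all gradient points lie within $0.62\,\delta$ of $x_i$. Every constraint that occurs satisfies
$$g^j(x_i)\ge g^j(z)-0.62L\delta>-7r_0-0.62L\delta\ge-L\delta.$$
Thus $x_i$ is a $(\delta,\varepsilon)$-Fritz John point.

If $x_0\in C$, Case 1 cannot occur. This proves (a). ¤

When $L\delta\ln(2L/\varepsilon)\le\Delta$, we have $\mathcal N\le2\Delta/(\delta\varepsilon)$, which gives the bound in the abstract.

We now turn to locally Lipschitz functions with no known constant. For these we use a *truncated* form of Algorithm 2.1. It gives up after $70/\kappa$ passes, or as soon as an evaluation reveals a slack smaller than $2\mu/5$. It is therefore well defined and finite for any value of $L$. Any descent point it returns is genuine, since Step 3 uses exact values. Under the hypothesis of Theorem 2.1, no such small slack occurs, and by Markov's inequality it gives up with probability at most $1/2$.

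**Algorithm 3.2** (Implementable).

*Data:* $x_0\in\mathbb R^n$.

*Step 0:* Set $i=0$.

*Step 1:* Draw $k\in\{1,2,\dots\}$ with probability $2^{-k}$. Set $L=k$, $\varepsilon=1/k$ and $r=1/k^2$.

*Step 2:* Apply the truncated Algorithm 2.1 from $x_i$. Use the functions $g^1,\dots,g^m$ if $x_i\notin C$, and $f-f(x_i),g^1,\dots,g^m$ if $x_i\in C$.

*Step 3:* If a descent point is returned, let it be $x_{i+1}$. Else set $x_{i+1}=x_i$. Increase $i$ by one and go to Step 1. ¤

**Theorem 3.2:** Let $f,g^1,\dots,g^m$ be locally Lipschitz. With probability one, the sequence constructed by Algorithm 3.2 satisfies one of the following.

(a) The iterates are eventually feasible, and every accumulation point $\hat x$ satisfies $\psi(\hat x)\le0$ and
$$0\in\operatorname{co}\Big(\partial f(\hat x)\cup\bigcup_{j:\ g^j(\hat x)=0}\partial g^j(\hat x)\Big).\tag{3.3}$$

(b) No iterate is feasible, and every accumulation point $\hat x$ satisfies $\psi(\hat x)\ge0$ and
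$$0\in\operatorname{co}\bigcup_{j:\ g^j(\hat x)=\psi(\hat x)}\partial g^j(\hat x).\tag{3.4}$$

**Proof:** While the iterates are infeasible, $\psi(x_i)$ does not increase. Once an iterate is feasible, all later ones are feasible and $f(x_i)$ does not increase.

(a) Let $\hat x\in C$ violate (3.3). By Fact 1.1, there is an $\alpha>0$ such that on $B(\hat x,2\alpha)$:

- all the functions have a common Lipschitz constant $L'$;
- the constraints inactive at $\hat x$ are less than $-\alpha$;
- every convex combination of gradients of $f$ and of the constraints active at $\hat x$ has norm greater than $\alpha$.

Fix an integer $k>\max\{L',31/\alpha\}$, and let $V$ be the open ball of radius $\alpha$ about $\hat x$.

Suppose that $x_i\in V\cap C$ and that this $k$ is drawn. Then Theorem 2.1 applies, with $F(x_i)=0$, $4r<\alpha$ and $\varepsilon<\alpha$. By (2.10), a certificate could contain no inactive constraint, and so almost surely none is returned. Hence, whenever $x_i\in V\cap C$, the conditional probability that $f(x_{i+1})\le f(x_i)-k^{-2}$ is at least $2^{-k-1}$.

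By Fact 1.3, infinitely many visits to $V\cap C$ would almost surely force $f(x_i)\to-\infty$. This is impossible, because $f$ is bounded on $V$. Countably many such balls $V$ cover all feasible points that violate (3.3). Almost surely, then, none of these points is an accumulation point of feasible iterates.

(b) Let $\hat x$ violate (3.4). Choose $\alpha$ as above, omitting $f$ and calling $j$ active when $g^j(\hat x)=\psi(\hat x)$. For every other $j$, require $g^j(z)<\psi(x)-\alpha$ for all $x,z\in B(\hat x,2\alpha)$. Again (2.10) excludes a certificate. The same argument, with $\psi$ in place of $f$, shows that almost surely only finitely many infeasible iterates lie in $V$. A countable cover completes the proof. ¤

In particular, take $m=1$ and $g^1=\psi$. Assume, as in [P1], that $0\notin\partial\psi(x)$ whenever $\psi(x)\ge0$. Then alternative (b) admits no accumulation point. We obtain the conclusion of [P1, Theorem 4.1], with probability one and without semi-smoothness. The use of random perturbations to dispense with such regularity assumptions is taken from [D1, G2].

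## 4. Constrained Optimization: A Lower Bound

In effect, Algorithm 3.1 evaluates each constraint a bounded number of times, on average, for each distance $\delta$ that it travels. We now show that this cost is unavoidable in the worst case. Following the hidden path arguments used for local search [A1], we take the feasible set to be a random tube. Each bend of the tube is visible through only one constraint, chosen at random.

**Theorem 4.1:** Let $0<\varepsilon\le L/10$ and $\delta>0$, and suppose that
$$N\triangleq\Big\lfloor\frac\Delta{2400\,\delta\varepsilon}\Big\rfloor\ge1,\qquad n\ge6+\log_2(mN^2).$$
Consider any randomized algorithm that makes at most $mN/32$ constraint evaluations. There is a problem (1.1) with $L$-Lipschitz functions, $\psi(0)\le-3L\delta$ and $f(0)-\inf f\le\Delta$, on which the algorithm outputs a $(\delta,\varepsilon)$-Fritz John point with probability less than $1/3$.

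This holds even if $f$ is known in advance and an evaluation returns the germ of the chosen constraint at the chosen point.

**Proof:** We construct a random problem. It suffices to bound the success probability on this problem for a deterministic algorithm making $Q\le mN/32$ evaluations.

*a) The problem.* Write $x=(s,y)\in\mathbb R\times\mathbb R^{n-1}$. Let $D=10\delta$ and $\ell=48D$. Define the slices $S_i=[(i-1)\ell,i\ell]$ for $i=1,\dots,N$, and extend $S_1$ to $-\infty$ and $S_N$ to $+\infty$.

Let $c_0=0$. Draw $c_1,\dots,c_N$ uniformly from the ball $B(0,8D)\subset\mathbb R^{n-1}$, and draw $\pi_1,\dots,\pi_N$ uniformly from $\{1,\dots,m\}$, all independently. On $S_i$, let $c(s)$ equal $c_{i-1}$ for $s\le(i-\frac23)\ell$, equal $c_i$ for $s\ge(i-\frac13)\ell$, and be affine in between. Then $c$ is $1$-Lipschitz. Define
$$T(s,y)=\min\{\|y-c(s)\|-D,\ D\},\qquad e_j(s)=\min\Big\{2D,\ \operatorname{dist}\Big(s,\bigcup_{i:\ \pi_i=j}S_i\Big)\Big\},$$
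where the distance to the empty set is $+\infty$. The problem is given by
$$f(s,y)=-5\varepsilon\min\{s,N\ell\},\qquad g^j(s,y)=\frac L3\max\{T(s,y)-e_j(s),\ -D\}.\tag{4.1}$$

The function $T-e_j$ is $\sqrt5$-Lipschitz, so all the functions in (4.1) are $L$-Lipschitz. At each $s$ some $e_j$ vanishes, so $\psi=LT/3$. Hence $C=\{(s,y)\mid\|y-c(s)\|\le D\}$ and $\psi(0)=-10L\delta/3$. Also $f(0)-\inf f=2400N\delta\varepsilon\le\Delta$.

*b) Every $(\delta,\varepsilon)$-Fritz John point has $s\ge N\ell-\delta$.* Let $x=(s,y)\in C$ with $s<N\ell-\delta$. Then $\partial_\delta f(x)=\{(-5\varepsilon,0)\}$. If no constraint occurs in (1.2), there is nothing more to prove.

Suppose that $g^j(x)\ge-L\delta$. Then $T(x)-e_j(s)\ge-3\delta$, so $\zeta\triangleq y-c(s)$ satisfies $7\delta\le\|\zeta\|\le D$. For $(s',y')\in B(x,\delta)$, the vector $\zeta'=y'-c(s')$ satisfies $\|\zeta'-\zeta\|\le\sqrt2\,\delta$, and $T-e_j\ge-(3+\sqrt5)\delta>-D$. Thus, on a neighborhood of this ball,
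$$g^j(s',y')=\tfrac L3\big(\|\zeta'\|-D-e_j(s')\big).$$
Its generalized gradients in the ball have the form $\frac L3(\lambda,\zeta'/\|\zeta'\|)$ with $|\lambda|\le2$. The cosine of the angle between $\zeta'$ and $\zeta$ is at least $\sqrt{1-2/49}>0.97$.

Put $d=(\frac14,-\zeta/\|\zeta\|)$, which does not depend on $j$. Every $\xi\in\partial_\delta g^j(x)$ satisfies
$$\langle\xi,d\rangle\le\tfrac L3(0.5-0.97)<-1.5\,\varepsilon,$$
while $\langle\nabla f,d\rangle=-1.25\,\varepsilon$. Since $\|d\|<1.25$, every vector in (1.2) has norm greater than $\varepsilon$.

*c) No slice can be skipped.* Fix $i$. Call an evaluation of $g^j$ at $(s,y)$ an *$i$-hit* if $s\in S_i$ and $j=\pi_i$. Call a point *$i$-advanced* if $s\ge(i-\frac13)\ell$ and $\|y-c(s)\|\le2D$. By b), a correct output is $i$-advanced.

Consider an evaluation that is not an $i$-hit and is made at a point that is not $i$-advanced. Its answer is given by the following rules.

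- If $s<(i-\frac23)\ell$, use (4.1), which near this point involves none of $c_i,\dots,c_N$.
- If $(i-\frac23)\ell\le s\le(i-\frac13)\ell$, the germ is the constant $-LD/3$, because $e_j=2D$ nearby.
- If $s>(i-\frac13)\ell$, use (4.1) with $T$ replaced by $D$.

Form an auxiliary run in which every evaluation is answered by these rules, stopping it if the algorithm becomes undefined. This run produces at most $Q+1$ points, counting the output, and they are independent of $c_i,\dots,c_N$.

For $s\ge(i-\frac13)\ell$, the vector $c(s)$ is a convex combination of at most two of $c_i,\dots,c_N$, and one of them has weight at least $1/2$. Given the other, the point $(s,y)$ is $i$-advanced only if this one lies in a specified ball of radius $4D$. That event has probability at most $2^{1-n}$.

If the true run makes no $i$-hit, it agrees with the auxiliary run up to and including the choice of its first $i$-advanced point. Hence
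$$\Pr(\text{the output is correct and there is no }i\text{-hit})\le(Q+1)2^{1-n}.\tag{4.2}$$

*d) Hitting all slices is expensive.* At most two slices lie within $3D$ of any $s$. The germ of $g^j$ at $(s,y)$ is determined by $c_1,\dots,c_N$ and by the answers to the questions "is $\pi_i=j$?" for these slices. Call each such question a *test* of slice $i$. There are at most $2Q\le mN/16$ tests in all.

Call slice $i$ *cheap* if one of its first $\lfloor m/8\rfloor$ tests is answered affirmatively. Condition on all the random data except $\pi_i$. Until the first affirmative answer, the indices tested on slice $i$ form a fixed sequence. Hence slice $i$ is cheap with probability at most $1/8$.

A slice that is hit and is not cheap receives more than $m/8$ tests. So if all slices are hit, at least $N/2$ of them are cheap. By Markov's inequality, this has probability at most $1/4$.

Combining this with (4.2) and $Q+1\le2mN$, we find that the success probability is at most
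$$\frac14+N(Q+1)2^{1-n}\le\frac14+mN^2\,2^{2-n}\le\frac14+\frac1{16}<\frac13.\qquad ¤$$

**Corollary 4.1:** Suppose that the hypotheses of Theorem 4.1 hold, that $L\delta\ln(2L/\varepsilon)\le\Delta$, and that $m\ge L^2/\varepsilon^2$. Consider $L$-Lipschitz problems with a feasible start and cost gap at most $\Delta$. The worst-case number of evaluations needed by a randomized algorithm to find a $(\delta,\varepsilon)$-Fritz John point with probability at least $1/2$ is $\Theta(m\Delta/(\delta\varepsilon))$.

**Proof:** The lower bound is Theorem 4.1. For the upper bound, stop Algorithm 3.1 when it exceeds twice the bound on its expected number of evaluations, and apply Markov's inequality. ¤

For $m<L^2/\varepsilon^2$ and $L\delta\ln(2L/\varepsilon)\le\Delta$, the bound (3.1) is $O(L^2\Delta/(\delta\varepsilon^3))$, which is the known rate without constraints. We prove no matching lower bound in this case. Kornowski [K2, Theorem 3.1] proves one for zero-respecting methods, that is, methods whose iterates use only coordinates that have appeared in earlier subgradients. It holds in dimension of order $L^2\Delta/(\delta\varepsilon^3)$, for $\varepsilon\le c\min\{L,\ \delta L^2/\Delta,\ \Delta/\delta\}$ with an absolute constant $c$. It carries over to (1.1) on taking $g^j\equiv-2L\delta$.

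## References

A1. D. Aldous, "Minimization algorithms and random walk on the d-cube," Ann. Probab. 11 (1983), pp. 403-413.

A2. H. Asi, Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, "Stochastic bias-reduced gradient methods," Advances in Neural Information Processing Systems 34, 2021.

B1. G. Buzaglo and G. Kornowski, "Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints," arXiv:2610.13787, 2026.

C1. Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, "Thinking inside the ball: near-optimal minimization of the maximal loss," Proc. Conference on Learning Theory, 2021.

C2. F. H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

C3. F. E. Curtis and M. L. Overton, "A sequential quadratic programming algorithm for nonconvex, nonsmooth constrained optimization," SIAM J. Optim. 22 (2012), pp. 474-500.

C4. A. Cutkosky, H. Mehta and F. Orabona, "Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion," Proc. International Conference on Machine Learning, 2023, pp. 6643-6670.

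D1. D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan and G. Ye, "A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions," Advances in Neural Information Processing Systems 35 (2022), pp. 6692-6703.

D2. Y. Ding and Y. Yuan, "Exponential deterministic query complexity of Goldstein stationarity," arXiv:2609.38082, 2026.

D3. R. Durrett, Probability: Theory and Examples, 5th ed., Cambridge University Press, 2019.

G1. A. A. Goldstein, "Optimization of Lipschitz continuous functions," Math. Prog. 13 (1977), pp. 14-22.

G2. B. Grimmer and Z. Jia, "Goldstein stationarity in Lipschitz constrained optimization," Optim. Lett. 19 (2025), pp. 425-435; arXiv:2310.03690.

H1. P. Huard, "Resolution of mathematical programming with nonlinear constraints by the method of centres," in Nonlinear Programming, J. Abadie, Ed., North-Holland, Amsterdam, 1967.

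K1. N. Karmarkar, "A new polynomial-time algorithm for linear programming," Combinatorica 4 (1984), pp. 373-395.

K2. G. Kornowski, "The complexity of finding stationary points in nonsmooth nonconvex optimization," arXiv:2609.17780, 2026.

K3. G. Kornowski, "The exponential price of determinism in nonsmooth nonconvex optimization," arXiv:2609.23837, 2026.

M1. R. Mifflin, "Semismooth and semiconvex functions in constrained optimization," SIAM J. Control Optim. 15 (1977), pp. 959-972.

P1. E. Polak, D. Q. Mayne and Y. Wardi, "On the extension of constrained optimization algorithms from differentiable to nondifferentiable problems," Memorandum UCB/ERL M81/78, University of California, Berkeley, 1981.

P2. O. Pironneau and E. Polak, "On the rate of convergence of certain methods of centers," Math. Prog. 2 (1972), pp. 230-257.

Z1. J. Zhang, H. Lin, S. Jegelka, S. Sra and A. Jadbabaie, "Complexity of finding stationary points of nonconvex nonsmooth functions," Proc. International Conference on Machine Learning, 2020, pp. 11173-11182.

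Z2. M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," Proc. International Conference on Machine Learning, 2003, pp. 928-936.
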